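# The Minimax Leakage of Target Encoding with One Categorical Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

A target encoder is fitted on the labels that also train the downstream model, so encoded training rows and encoded test rows have different distributions. We determine how small this *target leakage* can be made. We consider $n$ i.i.d. rows, a binary target, one encoded variable with any number of categories, and arbitrary other features. Test rows receive the beta-binomial Bayes code computed from the whole sample. Leakage is measured over a class of bounded losses of pseudo-dimension $d$, unknown at the encoding stage. For fixed beta parameters and large $n/d$, we prove that the least worst-case leakage has order $(d/n)^{1/3}$, among all ways of giving codes, noise and non-negative weights to the training rows. A new linear-time scheme attains this order. When signed weights are allowed, the order becomes exactly $\sqrt{d\log(n/d)/n}$. Both upper bounds extend to estimated beta parameters at the cost of a larger $d$, and the cube-root lower bound extends to the spectral target encoder.

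## 1 Introduction

Target encoding replaces each category by a smoothed mean of the target over that category (Micci-Barreca, 2001). It performs well on variables with many categories (Pargent et al., 2021). Bouayad and Mihelich estimate the amount of smoothing by a fast *spectral* algorithm for the hierarchical beta-binomial model, and Hernández (2026) compares beta-binomial encoders with the Bayes oracle.

The theory in these works treats the code as an estimator. In practice, and in the benchmarks of Bouayad and Mihelich, the code is an input to a second model trained on the same rows. The code of a training row then contains that row's label, whereas the code of a test row does not. Bouayad and Mihelich mention this complication, called *target leakage*, without analysing it.

Prokhorenkova et al. (2018) ask for encodings that meet two requirements: training and test codes should have the same mean given the label, and all the data should serve both stages. They show by examples that in-sample and leave-one-out codes leak, and they propose ordered codes. Cross-fitting and added noise are other common remedies. However, equal means do not protect a decision tree, which sees the whole distribution of the codes. We therefore ask how closely any encoded training set can reproduce the test distribution.

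The closest mathematical work concerns estimation from counts. Leave-one-out encoding rests on the identity behind the estimators of Good (1953) and Hudson (1978). Drukh and Mansour (2005) combine the Good–Turing and empirical estimators. Acharya et al. (2013) improve on them with linear combinations of neighbouring counts, an idea that we reuse in section 4. Oliveira et al. (2022) estimate test error from Poisson counts by binomial thinning, which also appears in section 3. To our knowledge, the minimax leakage has not been determined before.

### Main contributions and results

We consider a binary target and one encoded variable, with test rows encoded from the whole sample. For fixed beta parameters and large $n/d$, we obtain upper and lower bounds that match up to constants.

| Training rows receive | Minimax leakage |
|---|---|
| one code each | $(d/n)^{1/3}$ |
| several codes, with non-negative weights | $(d/n)^{1/3}$ |
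| several codes, with signed weights | $\sqrt{d\log(n/d)/n}$ |

The first two lines are the main result. In the worst case, no form of cross-fitting, ordering, resampling or training noise recovers the rate $\sqrt{d/n}$ of a fresh sample. This holds for the spectral encoder too. Even a single leaf of a decision tree can detect a leakage of order $n^{-2/5}$.

The third line shows that the polynomial loss comes from the positivity of the weights, and that a logarithmic loss is unavoidable. Its rate is also the minimax excess risk of selecting a classifier, on top of the encoder, from a class of VC dimension $d$.

### Organisation of the paper

Section 2 recalls Bayesian target encoding and defines leakage. Section 3 treats non-negative weights, and section 4 treats signed weights. All proofs are in the supplementary material, after the references.

### General notations

We write $\mathbb N=\{0,1,\dots\}$, $\delta_x$ for the unit mass at $x$, and $\|\xi\|$ for the total variation norm of a signed measure. The Poisson probabilities are $p_\lambda(k)=e^{-\lambda}\lambda^k/k!$. The *pseudo-dimension* of a class of functions is the VC dimension of their subgraphs. We assume the usual measurability of suprema, for which countability suffices.

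Throughout, $1\le d\le n$. The positive constants $c,C$ may change from line to line. They are absolute in the upper bounds, and may depend on fixed beta parameters in the lower bounds.

## 2 Target leakage

Let $P$ be the law of $(X,W,Y)$. The category $X$ lies in a countably infinite set $\mathbb J$, the variable $W$ collects the other features, and $Y\in\{0,1\}$. We observe independent rows $(x_i,w_i,y_i)$, $1\le i\le n$, with law $P$. Category $j$ has $a_j$ rows with target 1 and $b_j$ rows with target 0, and $n_j=a_j+b_j$. For $\alpha,\beta>0$ and $\nu=\alpha+\beta$, its Bayes code is

$$z_j=\operatorname{enc}(a_j,b_j),\qquad \operatorname{enc}(a,b)=\frac{a+\alpha}{a+b+\nu}.\tag{1}$$

We do not assume that the beta-binomial model is true.

The *spectral encoder* takes $\alpha=\nu\mu$ and $\beta=\nu(1-\mu)$, with $(\mu,\nu)$ obtained from $(1/2,1)$ by finitely many iterations of

$$\hat\pi_j\leftarrow\frac{a_j+\nu\mu}{n_j+\nu},\qquad \hat\pi_j'\leftarrow\frac{a_j+\nu\mu+1}{n_j+\nu+1},$$

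$$\mu\leftarrow\operatorname{mean}(\hat\pi_j),\qquad \mu_2\leftarrow\operatorname{mean}(\hat\pi_j\hat\pi_j'),\qquad \nu\leftarrow\frac{\mu-\mu_2}{\mu_2-\mu^2}.\tag{2}$$

The means run over the observed categories.

The *test distribution* $Q$ is the law of $(z_X,W,Y)$ for a fresh row, given the sample. A *scheme* decides how the training rows are encoded. It reads the columns $(x_i)$ and $(y_i)$, may use independent randomness, and gives each row a finite signed measure $\omega_i$ on the real line. The resulting *training distribution* is defined by

$$\hat Qf=\frac1n\sum_{i=1}^n\int f(z,w_i,y_i)\,\omega_i(dz).$$

A scheme is *positive* if all $\omega_i\ge0$. It is *plain* if each $\omega_i$ is a unit point mass, that is, if each row receives one code.

Let $\mathcal F$ be a class of functions of $(z,w,y)$ with values in $[0,1]$, such as the losses of the downstream models. The *leakage* is

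$$\operatorname{Leak}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}|\hat Qf-Qf|.\tag{3}$$

The *minimax leakage* is the infimum over schemes of the supremum of (3) over all $P$ and all $\mathcal F$ of pseudo-dimension at most $d$. A scheme may depend on $n$ and $d$, but not on $P$ or $\mathcal F$. The test code is always (1). Holding out data, or adding noise at test time, deploys a different encoder and is not covered by our lower bounds.

**Remark 2.1.** *The usual schemes have worst-case leakage bounded away from zero. Take $n$ equally likely categories, $Y=1$, and $f=\mathbf 1\{z=\alpha/\nu\}$. Then $Qf\to e^{-1}$. In contrast, $\hat Qf$ tends to $0$ for in-sample codes, to $e^{-(1-1/v)}$ for $v$-fold cross-fitting with fixed $v$, and to $1-e^{-1}$ for ordered codes. For leave-one-out codes, take one category and balanced labels, as in Prokhorenkova et al. (2018). A threshold then separates the codes of all positive training rows from the test code.*

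## 3 Positive schemes

We call *group* the set of rows with a given category and a given target value. *Giving the count $k$* to a row of category $j$ means encoding it by $\operatorname{enc}(k,b_j)$ if its target is 1, and by $\operatorname{enc}(a_j,k)$ if its target is 0.

In a group of size $a$, the in-sample count of each row is too large by one, because the row counts itself. The total correction due is therefore $a$. Leave-one-out encoding spreads it over all the rows, which moves the whole group away from its test code. We concentrate the same total correction on at most $v$ rows.

> **Algorithm 1: one representative per fold**
>
> **Data:** $(x_i)$, $(y_i)$, an integer $v\ge2$
>
> **Result:** one code per training row
>
> **foreach** group, of size $a$, **do**
> 1. assign its rows independently and uniformly to $v$ folds;
> 2. in each non-empty fold, give the first row the count $a-(\text{size of that fold})$;
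> 3. give every other row the count $a$.

This scheme is plain and runs in linear time.

**Theorem 3.1.** *Fix $\alpha,\beta>0$. For every $P$ and every $\mathcal F$ of pseudo-dimension at most $d$, algorithm 1 satisfies*

$$\operatorname{Leak}(\mathcal F)\le C\Big(\sqrt{vd/n}+1/v\Big).$$

*With $v=1+\lceil(n/d)^{1/3}\rceil$, the leakage is at most $C(d/n)^{1/3}$.*

No positive scheme does better, even if it pools information across categories. We call *box* the indicator of a product of intervals in $(z,w,y)$. The rows with a given label in a given leaf of a decision tree form a box.

**Theorem 3.2.** *Let the encoder be (1) with fixed $\alpha,\beta>0$, or the spectral encoder. There are $c,C>0$ such that every positive scheme has the following properties, with $W$ in $\mathbb R^3$.*

1. *If $n\ge Cd$, there are a law $P$ and a class $\mathcal F$ of pseudo-dimension at most $d$ with $\operatorname{Leak}(\mathcal F)\ge c\,(d/n)^{1/3}$.*
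2. *If $n\ge C$, there are a law $P$ and a single box $f$ with $\operatorname{Leak}(\{f\})\ge c\,n^{-2/5}$.*

The proof is a dichotomy for categories of size about $\lambda$. A scheme that moves a fixed fraction of the rows away from their test codes has fluctuations of order $\sqrt{d\lambda/n}$. A scheme that leaves almost all rows in place has a bias of order $1/\lambda$, which non-negative weights cannot cancel. The second half is in the spirit of the saturation of positive linear operators (Korovkin, 1960).

**Remark 3.3.** *The proofs of theorems 3.1 and 4.1 are uniform over any family of encoders, provided that $d$ bounds the pseudo-dimension of all the functions $(a,b,w,y)\mapsto f(\operatorname{enc}(a,b),w,y)$ together. The encoder may then be selected from the data, for instance by (2). If its parameters are stored on $B$ bits, Sauer's lemma shows that it suffices to replace $d$ by $C(d+B)$. Trees need no rounding, because a split on (1) is a half-plane in $(a,b)$ for all $\alpha,\beta$. Counting sign patterns gives $d\le Ck\log(2kp)$ for trees with $k$ leaves and $W\in\mathbb R^p$.*

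## 4 Signed schemes

Suppose that the size of a group is Poisson with mean $\lambda$. In units of rows, the expected test mass at count $k$ is $\lambda p_\lambda(k)$. If a group of size $a$ puts total weight $K(k,a)$ on the count $k$, we therefore want

$$\sum_aK(k,a)\,p_\lambda(a)\approx\lambda p_\lambda(k)\quad\text{for all }\lambda>0,$$

while moving little weight away from $k=a$.

The right-hand side equals $kp_\lambda(k)\,r$ with $r=\lambda/k$, and shifting the argument of $p_\lambda$ produces powers of $r$. So we expand $r$ in widely spaced powers of itself with small coefficients, much as M. Riesz's interpolation formula expands a derivative. For an integer $s\ge1$, put

$$F_s(x)=\exp\big(s^{-1}\operatorname{arsinh}x\big)=\sum_{l\ge0}\gamma_l(s)\,x^l,\qquad\text{so that}\qquad r=F_s\Big(\frac{r^s-r^{-s}}2\Big).\tag{4}$$

The series converges for $|x|\le1$. Let $c_l(t)$ be the coefficient of $x^t$ in $((x-x^{-1})/2)^l$, with $c_l(t)=0$ for non-integer $t$.

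Fix an integer $m\ge1$. For $k<24m$, use the leave-one-out rule $K(k,a)=a\,\mathbf 1\{a=k+1\}$. For $k\ge24m$, let $s=s_k$ be the largest power of two with $s^2\le k/(24m)$, and set

$$K(k,a)=k\,\frac{p_k(k)}{p_k(a)}\sum_{l=0}^m\gamma_l(s)\,c_l\Big(\frac{a-k}{s}\Big).\tag{5}$$

> **Algorithm 2: signed weights**
>
> **Data:** $(x_i)$, $(y_i)$, an integer $m\ge1$
>
> **Result:** weighted copies of each training row
>
> **foreach** row, in a group of size $a$, and each $k$ with $K(k,a)\ne0$, **do**
> output a copy of the row with count $k$ and weight $K(k,a)/a$.

**Theorem 4.1.** *Fix $\alpha,\beta>0$. Algorithm 2 makes at most $4m+3$ copies of each row. For every $P$ and every $\mathcal F$ of pseudo-dimension at most $d$,*

$$\operatorname{Leak}(\mathcal F)\le C\Big(\sqrt{md/n}+e^{-m}\Big).$$

*With $m=\lceil\log(en/d)\rceil$, the leakage is at most $C\sqrt{d\log(en/d)/n}$.*

Let $\mathcal H$ be a class of classifiers $h(z,w)\in\{0,1\}$. The *excess risk* of a rule $\hat h$ with values in $\mathcal H$ is

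$$\mathbb E\Big[Q(\hat h\ne y)-\inf_{h\in\mathcal H}Q(h\ne y)\Big].$$

A minimiser of $\hat Q(h\ne y)$ has excess risk at most twice the leakage of the zero-one losses, and these have the same VC dimension as $\mathcal H$. Hence theorem 4.1 gives excess risk $C\sqrt{d\log(en/d)/n}$ for VC dimension $d$. For this purpose a copy with negative weight can be replaced by one with the opposite weight and the opposite label, which changes the objective by a constant.

The logarithm cannot be removed.

**Theorem 4.2.** *Fix $\alpha,\beta>0$. There are $c,C>0$ such that, for $n\ge Cd$, some class $\mathcal H$ of VC dimension at most $d$ has the following property. Every rule with values in $\mathcal H$, even one that knows $\mathcal H$ and reads the whole sample, has excess risk at least $c\sqrt{d\log(n/d)/n}$ for some $P$. Consequently, every scheme, signed or not, has worst-case leakage at least $\frac c2\sqrt{d\log(n/d)/n}$.*

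## Conclusion and further directions

For one categorical variable and a binary target, we determined the minimax leakage of the Bayes encoder with fixed parameters, both with and without signed weights. Among positive schemes, correcting one row per fold in each group is optimal up to a constant.

Theorem 3.2 concerns the discrepancy between training and test distributions. It does not assert that every downstream learner has excess risk of order $(d/n)^{1/3}$. We also leave open the minimax leakage for several crossed encoded variables, and whether $n^{-2/5}$ is the exact order for a single box. The two algorithms remain to be benchmarked.

## References

J. Acharya, A. Jafarpour, A. Orlitsky, and A. T. Suresh. Optimal probability estimation with applications to prediction and classification. In *Conference on Learning Theory*, 2013.

A. Bouayad and M. Mihelich. Spectral target encoding. Manuscript.

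E. Drukh and Y. Mansour. Concentration bounds for unigram language models. *Journal of Machine Learning Research*, 6, 2005.

I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40, 1953.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69, 1995.

D. G. Hernández. When is simple target encoding optimal? Moment exactness for sparse categorical features, and the limits of estimating their information. arXiv:2611.37578, 2026.

H. M. Hudson. A natural identity for exponential families with applications in multiparameter estimation. *Annals of Statistics*, 6, 1978.

P. P. Korovkin. *Linear Operators and Approximation Theory*. Hindustan Publishing, 1960.

D. Micci-Barreca. A preprocessing scheme for high-cardinality categorical attributes in classification and prediction problems. *ACM SIGKDD Explorations Newsletter*, 3(1), 2001.

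N. L. Oliveira, J. Lei, and R. J. Tibshirani. Unbiased test error estimation in the Poisson means problem via coupled bootstrap techniques. arXiv:2212.01943, 2022.

F. Pargent, F. Pfisterer, J. Thomas, and B. Bischl. Regularized target encoding outperforms traditional methods in supervised machine learning with high cardinality features. arXiv:2104.00629, 2021.

L. Prokhorenkova, G. Gusev, A. Vorobev, A. V. Dorogush, and A. Gulin. CatBoost: unbiased boosting with categorical features. In *Advances in Neural Information Processing Systems*, 2018.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

# Supplementary material

Symbols introduced within a proof are local to it.

## A Local schemes

**Lemma A.1.** *Let $\mathcal G$ be a class of $[0,1]$-valued functions of pseudo-dimension at most $d$. Let $\xi_j$ be independent random signed measures with $\sum_j\mathbb E\|\xi_j\|<\infty$. Then*

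$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_j(\xi_jg-\mathbb E\xi_jg)\Big|\le C\Big(d\sum_j\mathbb E\|\xi_j\|^2\Big)^{1/2}.$$

*Proof.* Symmetrise with independent signs and condition on the $\xi_j$. Put $V=\sum_j\|\xi_j\|^2$. If $V>0$, then $R=V^{-1}\sum_j\|\xi_j\|\,|\xi_j|$ is a probability measure. By Cauchy–Schwarz, $\sum_j(\xi_jg)^2\le V\|g\|_{L^2(R)}^2$ for every bounded $g$. So the symmetrised process is sub-Gaussian for the metric $\sqrt V\|\cdot\|_{L^2(R)}$.

By Haussler (1995), for every probability measure $R$ and $0<t\le1$, the class $\mathcal G$ is covered by $(C/t)^{2d}$ balls of radius $t$ in $L^2(R)$. Dudley's entropy bound (van der Vaart and Wellner, 1996, corollary 2.2.8) then bounds the conditional expected supremum by $C\sqrt{dV}$. Jensen's inequality concludes. ∎

In the *Poisson model*, the number of rows is Poisson with mean $n$, so the groups are independent.

**Lemma A.2.** *Let $S\subset\mathbb J$ have mass $q=P(X\in S)\le1/2$. The expectation of any non-negative function of the rows with category in $S$ is at most 4 times its expectation in the Poisson model.*

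*Proof.* Given their number, these rows have the same law in both models. The ratio of the two probabilities of having $k\le n$ such rows is $p_{n(1-q)}(n-k)/p_n(n)$. Since $\max_kp_\lambda(k)\le\lambda^{-1/2}$ and $p_n(n)\ge1/(e\sqrt n)$, this ratio is at most $e\sqrt2<4$. ∎

A scheme is *local* if it treats the groups independently, and gives the rows of a group of size $a$ measures $\omega'_1,\dots,\omega'_a$ on counts whose joint law depends only on $a$. Its kernel is $K(k,a)=\mathbb E\sum_i\omega_i'(\{k\})$.

**Proposition A.3.** *Suppose that a local scheme satisfies, for some $\kappa\ge1$ and $\varepsilon\ge0$, and for all $a$ and $\lambda$,*

$$\sum_{i=1}^a\|\omega_i'-\delta_a\|\le\sqrt{\kappa a},\tag{6}$$

$$\sum_k\Big|\sum_aK(k,a)p_\lambda(a)-\lambda p_\lambda(k)\Big|\le\varepsilon\lambda.\tag{7}$$

*Then $\operatorname{Leak}(\mathcal F)\le C(\sqrt{\kappa d/n}+\varepsilon)$ whenever $\mathcal F$ has pseudo-dimension at most $d$.*

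*Proof.* We use the pair $c_j=(a_j,b_j)$ itself as the code, and prove the bound for any class $\mathcal G$ of $[0,1]$-valued functions $g(c,w,y)$ of pseudo-dimension at most $d$. Composition with a fixed encoder does not increase pseudo-dimension. So this gives the proposition, and also the uniformity claimed in remark 3.3.

Let $n_{jy}$ be the size of the group $(j,y)$, and let $\lambda_{jy}=nP(X=j,Y=y)$ and $\lambda_j=\lambda_{j0}+\lambda_{j1}$. Let $P_{jy}g$ be the integral of $g(c_j,\cdot,y)$ under the law of $W$ given $X=j$ and $Y=y$. Then

$$n(\hat Q-Q)g=\sum_i\big[g(c_{x_i},w_i,y_i)-P_{x_iy_i}g\big]+\sum_j\xi_jg,$$

where

$$\xi_jg=\sum_y(n_{jy}-\lambda_{jy})P_{jy}g+\sum_{i:x_i=j}\int g(c,w_i,y_i)\,(\omega_i-\delta_{c_j})(dc).$$

Given the columns $(x_i)$ and $(y_i)$, the bracketed terms are independent and centred. By lemma A.1, the expected supremum of the absolute value of their sum is at most $C\sqrt{dn}$.

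By (6), $\|\xi_j\|\le\sum_y(|n_{jy}-\lambda_{jy}|+\sqrt{\kappa n_{jy}})$. In both sampling models, this gives $\sum_j\mathbb E\|\xi_j\|<\infty$ and $\mathbb E\|\xi_j\|^2\le8\kappa\lambda_j$.

Consider the Poisson model. Let $G(k)\in[0,1]$ be the mean of $g((k,b_j),W,1)$, where $W$ is drawn independently from its law given $X=j$ and $Y=1$. The terms of $\xi_jg$ with target 1 have expectation

$$\mathbb E\Big[(a_j-\lambda_{j1})G(a_j)+\sum_kK(k,a_j)G(k)-a_jG(a_j)\Big].$$

By (7), its absolute value is at most $\varepsilon\lambda_{j1}$. The same holds for target 0, so $|\mathbb E\xi_jg|\le\varepsilon\lambda_j$. The $\xi_j$ are independent in this model, and lemma A.1 gives, for every $S\subset\mathbb J$,

$$\mathbb E\sup_g\Big|\sum_{j\in S}\xi_jg\Big|\le C\sqrt{\kappa dn}+\varepsilon n.$$

Return to a sample of size $n$. Enumerate $\mathbb J$, and let $j_*$ be the first category at which the cumulative mass exceeds $1/2$. Lemma A.2 transfers the last bound to the set of categories before $j_*$, and to the set of those after it. The remaining term contributes at most $\mathbb E\|\xi_{j_*}\|\le\sqrt{8\kappa n}$. ∎

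## B Proof of theorem 3.1

At most $\min(a,v)\le\sqrt{va}$ rows of a group are moved, so (6) holds with $\kappa=4v$.

A fold of size $t\ge0$ contributes $\delta_{a-t}-\delta_a$ to $\sum_i\omega_i'-a\delta_a$. Hence

$$K(\cdot,a)=a\delta_a+v\big(\operatorname{Bin}(a,1-1/v)-\delta_a\big).$$

Thinning preserves the Poisson family, and $(k-\lambda)p_\lambda(k)=\lambda\,\partial_\lambda p_\lambda(k)$. Therefore

$$\sum_aK(k,a)p_\lambda(a)-\lambda p_\lambda(k)=v\Big[p_{\lambda-\lambda/v}(k)-p_\lambda(k)+\frac\lambda v\,\partial_\lambda p_\lambda(k)\Big].$$

We have $\partial_t^2p_t(k)=p_t(k)\,((k-t)^2-k)/t^2$, and $(k-t)^2-k$ has second moment $2t^2$ under $p_t$. Thus $\sum_k|\partial_t^2p_t(k)|\le\sqrt2/t$. Since $\lambda-\lambda/v\ge\lambda/2$, Taylor's formula gives (7) with $\varepsilon=\sqrt2/v$. Proposition A.3 concludes. ∎

## C Proof of theorem 3.2

Fix a positive scheme. Let $L$ be its worst-case leakage over classes of pseudo-dimension at most $d$, and let $L_\square\le L$ be its worst-case leakage over single boxes. We may assume $L_\square<\infty$. Applying this to $f=y$ shows that the expectations below are finite.

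### The laws

Let $J$ be an integer, to be chosen later, and put $\lambda=n/(6J)$ and $\eta=\lambda^{-1/2}$. We assume that $\lambda$ exceeds a large constant and that $J\ge\lambda$.

Each *active* category $j\in\{1,\dots,J\}$ has a type $\theta_j\in\{-1,0,1\}$, a sign $s_j\in\{\pm1\}$ and a deterministic block index $\ell_j$. On this category, $W=(\theta_j,s_j,\ell_j)$, and

$$P(X=j,Y=1)=\frac{\lambda e^{\theta_j\eta}}\Lambda,\qquad P(X=j,Y=0)=\frac{\lambda e^{-\theta_j\eta}}\Lambda.$$

We add $J$ categories with $Y=1$ and $J$ categories with $Y=0$. Each has mass $2\lambda/\Lambda$ and $W=(2,0,0)$. Sums over $j$ run over active categories. The normalising constant is

$$\Lambda=n+2\lambda(\cosh\eta-1)\sum_j\theta_j^2.$$

Thus $\rho=n/\Lambda$ satisfies $1-1/\lambda\le\rho\le1$.

Draw the vector of types with probability proportional to $\Lambda^n$, and draw the signs independently and uniformly. Let $\mathcal D$ consist of the columns $(x_i),(y_i)$ and the randomness of the scheme. Put $D_j=a_j-b_j$. The likelihood of the types is proportional to $\Lambda^{-n}\exp(\eta\sum_j\theta_jD_j)$. Hence the types are independent given $\mathcal D$, with

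$$P(\theta_j=\theta\mid\mathcal D)=\frac{e^{\theta\eta D_j}}{Z_j},\qquad Z_j=1+2\cosh(\eta D_j).\tag{8}$$

The signs are independent of the pair formed by $\mathcal D$ and the types.

### The beta parameters

There is a constant $\nu_0$ such that the event $E=\{\nu\le\nu_0\}$ has probability tending to 1 as $\lambda\to\infty$. This is trivial for fixed parameters.

For the spectral encoder, take $\nu_0=36$. By Markov's inequality, with probability tending to 1, at least $J/2$ added categories of each kind have at least 36 rows. Suppose that this holds and that $\nu\le36$ at some iteration. These categories then have $\hat\pi_j\ge(1+\mu)/2$ and $\hat\pi_j\le\mu/2$ respectively. There are at most $3J$ categories, so the empirical variance of the $\hat\pi_j$ is at least $(1/6)^2(1/2)^2=1/144$. Since $\hat\pi_j'\ge\hat\pi_j$, the update (2) has $\mu_2-\mu^2\ge1/144$ and $\mu-\mu_2\le1/4$. So $\nu\le36$ at the next iteration, and hence at all iterations.

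### Bins

Define

$$I_k=\{z:k\le2\lambda(2z-1)<k+1\},\qquad\mathbb K=\{k\in\mathbb Z:|k|\le20\sqrt\lambda\}.$$

Let $k_j$ be the index of the bin containing $z_j$. Put $r_j=D_j-k_j$ and $\psi_j=\mathbf 1_E\mathbf 1\{k_j\in\mathbb K\}$. From (1),

$$D_j+\alpha-\beta=(2z_j-1)(n_j+\nu).\tag{9}$$

We claim that

$$\mathbb E[\psi_jr_j^4]\le C,\qquad\mathbb E[\psi_j/Z_j]\ge c.\tag{10}$$

When $\psi_j=1$, (9) gives $|r_j|\le C(1+\eta|n_j-2\lambda|)$. Given the types, $n_j$ is binomial with mean $2\lambda+O(1)$, which proves the first bound. Also $\mathbb ED_j^2\le9\lambda$. So the event $E\cap\{|D_j|\le6\sqrt\lambda,\ n_j\ge\lambda\}$ has probability at least $1/2$ for large $\lambda$. On this event, $\psi_j=1$ by (9) and $Z_j\le C$, which proves the second bound.

Put $q(x)=2\cosh(\eta x)-2$, so that

$$x^2\le\lambda q(x)\le x^2+\eta^2x^4e^{\eta|x|}.$$

For constants $t,R\ge1$, define

$$g_j=\frac{\psi_j}{Z_j}\min\{(r_j-t-1)^2,R\},\qquad G_j=\frac{\psi_j}{Z_j}\,\lambda q(r_j-t).$$

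If $\eta t\le1$ and $\psi_j=1$, then $e^{\eta|r_j-t|}\le CZ_j$. Moreover $\min(x^2,R)\ge x^2-x^4/R$, and $(r-t-1)^2-(r-t)^2=1+2t-2r$. With (10), these facts give

$$\mathbb Eg_j-\mathbb EG_j\ge ct-C-Ct^4\big(R^{-1}+\lambda^{-1}\big).$$

Choose $t$, then $R$, then the lower bound on $\lambda$, so that

$$\mathbb Eg_j\ge\mathbb EG_j+2.\tag{11}$$

From now on $t$ and $R$ are constants. Note that $0\le g_j\le R$, so $\mathbb EG_j\le R$.

### The dichotomy

Let $\Omega_j\ge0$ be the sum of the $\omega_i$ over the group $(j,1)$, and put

$$\Delta_j=\Omega_j-\rho\lambda e^{\theta_j\eta}\delta_{z_j},\qquad\varepsilon_j=\psi_j\min\{1,|\Delta_j(I_{k_j})|/\lambda\}.$$

Thus $\Delta_j$ is the contribution of this group to $n(\hat Q-Q)$. Since $\rho e^{\theta_j\eta}\ge1-2\eta$ and $\Omega_j\ge0$, we have

$$\Omega_j(I_{k_j})/\lambda\ge1-2\eta-\varepsilon_j\quad\text{when }\psi_j=1.\tag{12}$$

Define the test function

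$$\varphi(\theta,z)=(3\theta^2-2)\,e^{-\theta\eta(k+t+1)}\quad\text{for }z\in I_k,\ k\in\mathbb K,$$

and $\varphi=0$ elsewhere. It is bounded by a constant. By (8), for $z\in I_k$ with $k\in\mathbb K$,

$$\mathbb E[\varphi(\theta_j,z)\mid\mathcal D]=\frac{q(D_j-k-t-1)}{Z_j},\qquad\mathbb E[e^{\theta_j\eta}\varphi(\theta_j,z)\mid\mathcal D]=\frac{q(D_j-k-t)}{Z_j}.\tag{13}$$

The measure $\Omega_j$ is $\mathcal D$-measurable. Since $\Omega_j$ and $q$ are both non-negative, we obtain a lower bound by keeping only the bin $I_{k_j}$. This is where positivity is essential. With (12),

$$\mathbb E\Big[\mathbf 1_E\int\varphi(\theta_j,z)\,\Omega_j(dz)\Big]\ge\mathbb E\big[g_j\,\Omega_j(I_{k_j})/\lambda\big]\ge\mathbb Eg_j-2R\eta-R\,\mathbb E\varepsilon_j.$$

On the test side, put $S=\mathbf 1_E\sum_j\lambda e^{\theta_j\eta}\varphi(\theta_j,z_j)$. Given $\mathcal D$, it has mean $\sum_jG_j\ge0$ by (13), and variance at most $C\lambda^2J$. Hence $\mathbb E|S|\le RJ+C\lambda\sqrt J$, and

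$$\mathbb E[\rho S]\le\sum_j\mathbb EG_j+RJ/\lambda+C\sqrt J.$$

Subtracting and using (11), we get for large $\lambda$

$$\mathbb E\Big[\mathbf 1_E\sum_j\int\varphi(\theta_j,z)\,\Delta_j(dz)\Big]\ge J-R\sum_j\mathbb E\varepsilon_j.\tag{14}$$

For each $\theta$, the function $\varphi(\theta,\cdot)$ is a bounded monotone step function on an interval and vanishes outside it. So the function equal to $y\,\varphi(\theta,z)$ on active categories, and to 0 elsewhere, is a linear combination of boxes whose coefficients have bounded absolute sum. The left side of (14) is therefore at most $CnL_\square$. Consequently,

$$L_\square\ge c/\lambda\qquad\text{or}\qquad\sum_j\mathbb E\varepsilon_j\ge\frac J{2R}.\tag{15}$$

To use the second alternative, recall that the Khintchine and Cauchy–Schwarz inequalities give, for real numbers $u_j$ and any non-empty set $A$ of indices,

$$\mathbb E\Big|\sum_js_ju_j\Big|\ge c\,|A|^{-1/2}\sum_{j\in A}|u_j|.\tag{16}$$

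### Part 1

Take $J=d\lceil(n/d)^{2/3}\rceil$, so that $\lambda$ has order $(n/d)^{1/3}$. The first alternative of (15) gives the claim, so assume the second.

Split the active categories into $d$ blocks of equal size. Let $\gamma(z)$ equal an independent uniform sign on each $I_k$ with $k\in\mathbb K$, and 0 elsewhere. For $\sigma\in\{\pm1\}^d$ and $w=(\theta,s,\ell)$, put

$$f_\sigma(z,w,y)=\tfrac12\big(1+y\,\sigma_\ell\,s\,\gamma(z)\big),\qquad\text{with }\sigma_0=0.$$

For each $\gamma$, this class has $2^d$ elements, so its pseudo-dimension is at most $d$. Averaging over $\gamma$ alone gives

$$\mathbb E_\gamma\Big|\int\gamma\,d\Delta_j\Big|\ge\max_{k\in\mathbb K}|\Delta_j(I_k)|\ge\lambda\varepsilon_j.$$

Compare $f_\sigma$ with $f_{-\sigma}$, and apply (16) in each block:

$$2nL\ge\sum_{\ell=1}^d\mathbb E\Big|\sum_{j:\ell_j=\ell}s_j\int\gamma\,d\Delta_j\Big|\ge c\sqrt{d/J}\;\lambda\sum_j\mathbb E\varepsilon_j\ge c\lambda\sqrt{dJ}.$$

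Hence $L\ge c\sqrt{d\lambda/n}\ge c\,(d/n)^{1/3}$.

### Part 2

Take $J=\lceil n^{3/5}\rceil$ and a single block, so that $\lambda$ has order $n^{2/5}$. Again we may assume the second alternative of (15). There is then $k\in\mathbb K$ such that $T=\sum_j\varepsilon_j\mathbf 1\{k_j=k\}$ has $\mathbb ET\ge cJ\eta$. Let $N=\sum_j\psi_j\mathbf 1\{k_j=k\}$, so that $T\le N$.

By (9), each $j$ counted in $N$ satisfies

$$n_j\notin[\lambda,4\lambda]\qquad\text{or}\qquad|D_j-kn_j/(2\lambda)|\le C.$$

Given the types and the column $(x_i)$, these events are independent. Their conditional probabilities are at most $C\eta+\mathbf 1\{n_j\notin[\lambda,4\lambda]\}$, by the bound on the largest atom of a binomial law. Chebyshev's inequality gives $P(n_j\notin[\lambda,4\lambda])\le C\eta^2$. As $J\eta\ge1$, it follows that $\mathbb EN^2\le C(J\eta)^2$. By Cauchy–Schwarz, with $0/0=0$,

$$\mathbb E\frac T{\sqrt N}\ge\frac{(\mathbb ET)^2}{\mathbb EN^{3/2}}\ge c\sqrt{J\eta}.$$

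Now compare the two boxes $\mathbf 1\{z\in I_k,\ s=\pm1,\ y=1\}$ and apply (16):

$$2nL_\square\ge\mathbb E\Big|\sum_js_j\Delta_j(I_k)\Big|\ge c\lambda\,\mathbb E\frac T{\sqrt N}\ge c\lambda\sqrt{J\eta}.$$

Hence $L_\square\ge c\lambda^{1/4}n^{-1/2}\ge c\,n^{-2/5}$. ∎

## D Proof of theorem 4.1

We verify (6) with $\kappa=Cm$ and (7) with $\varepsilon=Ce^{-m}$.

The Taylor coefficients of $\arcsin$ are the absolute values of those of $\operatorname{arsinh}$. Therefore

$$\sum_{l\ge1}|\gamma_l(s)|\le e^{\pi/(2s)}-1\le4/s.\tag{17}$$

For $k\ge24m$, the choice of $s=s_k$ gives

$$ms\le\sqrt{mk/24}\le k/24,\qquad k/s\le2\sqrt{24mk}.\tag{18}$$

So (5) vanishes unless $|a-k|\le ms\le k/24$. In particular, empty groups carry no weight. For a given $a$, the relevant $k$ lie in $[24a/25,24a/23]$, where $s_k$ takes at most two values. For each value, $k=a-st$ with an integer $|t|\le m$. Adding the leave-one-out rule gives at most $4m+3$ copies.

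**Condition (6).** Its left side equals $\sum_k|K(k,a)-a\mathbf 1\{k=a\}|$. When $a\ge24m$, the term $l=0$ of (5) cancels $a\mathbf 1\{k=a\}$. The uncancelled term for smaller $a$, together with the leave-one-out rule, contributes at most $2a\mathbf 1\{a\le24m\}\le C\sqrt{ma}$.

Consider the terms with $l\ge1$, and write $a=k+st$. Since $|a-k|\le k/24$, bounding the factors of the factorial ratio one by one gives

$$\frac{p_k(k)}{p_k(a)}=\frac{a!}{k!\,k^{a-k}}\le e^{(a-k)^2/k}\le e^{t^2/(24m)}.$$

The numbers $|c_l(t)|$ form the law of a sum of $l$ independent uniform signs. By sub-Gaussianity, for $l\le m$,

$$\sum_t|c_l(t)|\,e^{t^2/(24m)}\le\Big(1-\frac l{12m}\Big)^{-1/2}\le2.$$

By (17) and (18), each of the two values of $s$ thus contributes at most $Ca/s\le C\sqrt{ma}$. This proves (6).

**Condition (7).** The terms with $k<24m$ vanish, since $(k+1)p_\lambda(k+1)=\lambda p_\lambda(k)$. For $k\ge24m$, put $u=\log(\lambda/k)$ and $x=\sinh(su)$. We have $p_k(k)p_\lambda(a)/p_k(a)=p_\lambda(k)e^{(a-k)u}$. So (4) and (5) give

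$$\sum_aK(k,a)p_\lambda(a)-\lambda p_\lambda(k)=kp_\lambda(k)\Big[\sum_{l\le m}\gamma_l(s)x^l-F_s(x)\Big].$$

The bracket is at most $8|x|^m$ in absolute value. For $|x|\le1$ this follows from (17). For $|x|>1$, the sum is bounded by $5|x|^m$ and $0<F_s(x)\le3|x|$.

Put $I(u)=e^u-1-u$. Then $p_\lambda(k)=p_k(k)e^{-kI(u)}$ and $I(u)\ge\min(u^2,|u|)/3$. By (18), the quantity $4ms|u|$ is at most $m+ku^2/6$, and also at most $k|u|/6$. Hence $4ms|u|\le m+kI(u)/2$. The inequality $|\sinh y|\le|y|e^{|y|}\le e^{4|y|-2}$ now gives

$$|x|^m\le e^{-m}e^{kI(u)/2}.$$

Since $kp_k(k)\le\sqrt k$, the left side of (7) is at most

$$8e^{-m}\sum_{k\ge24}\sqrt k\,e^{-kI(u)/2}.$$

If $\lambda\ge1$, use $kI(u)\ge(\sqrt k-\sqrt\lambda)^2$ and group the terms by $\lfloor\sqrt k\rfloor$. If $\lambda<1$, use $e^{-kI(u)/2}\le\lambda(e/k)^{k/2}$. In both cases the sum is at most $C\lambda$. This proves (7), and proposition A.3 concludes. ∎

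## E Proof of theorem 4.2

We use Assouad's method (Tsybakov, 2009, chapter 2), with an oscillating perturbation of a beta prior. Asymptotic notation refers to $M=n/d\to\infty$ and is uniform in $d$.

### The laws

Put

$$J=2\lceil\sqrt M\rceil,\qquad\lambda=\frac M{2J},\qquad\zeta=\sqrt{\lambda\log\lambda},\qquad\varepsilon=\tfrac14\sqrt{\lambda/J}.$$

Both $J$ and $\lambda$ have order $\sqrt M$, and $c\le\varepsilon\le1$.

Take $d$ blocks of $J$ categories, all equally likely. In each block, half of the categories have $\tau_j=1$ and half have $\tau_j=-1$. On a category $j$ of block $\ell$, set $W=(\ell,\tau_j)$.

Draw $\sigma$ uniformly from $\{\pm1\}^d$. Given $\sigma$, draw the parameters $\pi_j=P(Y=1\mid X=j)$ independently, with density

$$1+\sigma_\ell\tau_j\,\varepsilon\sin(\zeta\operatorname{logit}\pi)$$

relative to $\operatorname{Beta}(\lambda,\lambda)$. This integrates to 1 by symmetry.

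Put $\Phi(z)=\zeta(2z-1)$, and let $s(z)\in\{\pm1\}$ be the sign of $\cos\Phi(z)$. The class $\mathcal H$ consists of the $2^d$ classifiers

$$h_{\sigma'}(z,\ell,\tau)=\mathbf 1\{\sigma'_\ell\,\tau\,s(z)=1\},\qquad\sigma'\in\{\pm1\}^d.$$

Their test risks are

$$Q(h_{\sigma'}\ne y)=\frac12-\frac1{2dJ}\sum_\ell\sigma'_\ell T_\ell,\qquad T_\ell=\sum_{j\text{ in block }\ell}\tau_j\,s(z_j)\,(2\pi_j-1).\tag{19}$$

### One category

Drop the index $j$, and let $\mathbb E_0$ refer to the unperturbed beta prior. The posterior of $\pi$ is then $\operatorname{Beta}(A,B)$, with $A=a+\lambda$ and $B=b+\lambda$. The beta integral gives

$$R:=\mathbb E_0\big[e^{i\zeta\operatorname{logit}\pi}\mid a,b\big]=\frac{\Gamma(A+i\zeta)\,\Gamma(B-i\zeta)}{\Gamma(A)\,\Gamma(B)},$$

$$\mathbb E_0\big[(2\pi-1)e^{i\zeta\operatorname{logit}\pi}\mid a,b\big]=R\,\frac{a-b+2i\zeta}{A+B}.\tag{20}$$

Both quantities have modulus at most 1.

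The variables $(a-\lambda)/\sqrt\lambda$ and $(b-\lambda)/\sqrt\lambda$ have bounded moments of each order. So $|a-\lambda|$ and $|b-\lambda|$ are at most $\lambda^{3/5}$, outside an event of probability $O(\lambda^{-2})$.

The third derivative of $\log\Gamma$ is $O(A^{-2})$ on the vertical line through $A$. Taylor's and Stirling's formulas therefore give, uniformly in $A\ge\lambda$,

$$\log\Gamma(A\pm i\zeta)-\log\Gamma(A)=\pm i\zeta\log A-\frac{\zeta^2}{2A}+o(1).$$

Outside the exceptional event, both $\log(A/B)$ and $2z-1$ equal $(a-b)/(2\lambda)+O(\lambda^{-4/5})$. Hence, uniformly there,

$$R=\lambda^{-1/2}\big(e^{i\Phi(z)}+o(1)\big).\tag{21}$$

In particular, $\mathbb E_0|R|^2\le2/\lambda$ for large $M$. Taking imaginary parts in (20), and using $\mathbb E_0|a-b|\le C\sqrt\lambda$, we also obtain

$$\vartheta:=\mathbb E_0\big[s(z)(2\pi-1)\sin(\zeta\operatorname{logit}\pi)\big]=\frac{\sqrt{\log\lambda}}{2\lambda}\Big(\mathbb E_0|\cos\Phi(z)|+o(1)\Big).$$

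Condition on $\pi$ and on $N=a+b$. The conditional mean of $e^{2i\Phi(z)}$ has modulus $|1-\pi+\pi e^{4i\zeta/(N+\nu)}|^N$. This is at most $\lambda^{-c}$ when $\pi\in[1/4,3/4]$ and $N\in[\lambda,4\lambda]$, an event whose probability tends to 1. Thus $\mathbb E_0|\cos\Phi|\ge\mathbb E_0\cos^2\Phi\to1/2$, and

$$J\varepsilon\vartheta\ge c\sqrt{\log\lambda}.\tag{22}$$

### The risks

The signs $\tau_j$ sum to zero in each block, so the unperturbed contributions to $T_\ell$ cancel in expectation. This gives $\mathbb E[T_\ell\mid\sigma]=\sigma_\ell J\varepsilon\vartheta$.

In the Poisson model and given $\sigma$, the terms of $T_\ell$ are independent, with second moments at most $2\,\mathbb E_0(2\pi-1)^2\le1/\lambda$. Each half-block has mass at most $1/2$. Apply lemma A.2, given the $\pi_j$, to the squared deviation of a half-block sum from its Poisson mean given $\sigma$. Integrating over the $\pi_j$ yields

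$$\operatorname{Var}(T_\ell\mid\sigma)\le CJ/\lambda\le C.\tag{23}$$

### Testing

Given $\sigma$ and the column $(x_i)$, the targets of different categories are independent. Those of a category $j$ in block $\ell$ have likelihood ratio $1+\sigma_\ell\tau_j\varepsilon\operatorname{Im}R_j$ with respect to the unperturbed model.

We have $(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2$ for $|x|\le1$. Use subadditivity of the squared Hellinger distance given $(x_i)$, and then average over $(x_i)$. Two values of $\sigma$ that differ in one coordinate give sample laws at squared Hellinger distance at most

$$2J\varepsilon^2\,\mathbb E_0|R|^2\le1/4.$$

Their total variation distance is thus at most $1/2$. Every rule $\hat h=h_{\hat\sigma}$ therefore has $P(\hat\sigma_\ell\ne\sigma_\ell)\ge1/4$ for each $\ell$.

Compare $h_{\hat\sigma}$ with $h_\sigma$. By (19), (22) and (23), the excess risk, averaged over the prior, is at least

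$$\frac1{2dJ}\sum_\ell\mathbb E\big[(\sigma_\ell-\hat\sigma_\ell)T_\ell\big]\ge\frac{J\varepsilon\vartheta/2-C}{2J}\ge c\sqrt{\frac{\log M}M}$$

for large $M$. Some law $P$ attains at least this average.

Finally, any scheme defines a rule by minimising $\hat Q(h\ne y)$ over $\mathcal H$. Its excess risk is at most twice the leakage of the zero-one losses, which gives the last assertion. ∎
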